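\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Lon}{\textsf{LMin}_{\textsf{on}}}
\newcommand{\Loff}{\textsf{LMin}_{\textsf{off}}}
\newcommand{\Prop}{\mathit{Prop}}
\newcommand{\PropOne}{\mathit{Prop1}}
\newcommand{\RRS}{\mathit{RRS}}
\newcommand{\bo}{\boldsymbol{o}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}

\title{A Short Proof that Online Leximin is Almost Proportional\\
with Borda Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Groups often decide on the same matter again and again, without knowing what
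their members will want next time. For example, a film club picks one film every
week. Kahana and Hazon proved that when $n$ agents have Borda valuations over $m$
candidates, the online leximin mechanism gives each agent a utility of at least
$\lfloor T(m-1)/n\rfloor$ in $T$ rounds, which is her proportional share rounded
down. We give a simpler proof of this theorem. It rests on one observation: in
every round the candidates can be labeled with distinct integers, and this forces
a potential that leximin maximizes to grow by at least $m-1$. We also give a short
proof of the known result that, with unrestricted valuations and at least two
agents and two candidates, no deterministic online mechanism guarantees a constant
fraction of proportionality up to one round, or of the round-robin share.
\end{abstract}

\section{Introduction}

Consider a film club whose members rank the available films every week and then
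watch one of them together. On a given evening, some member may have to sit
through her last choice. Over a season, however, the club can compensate her. A
natural policy is to keep track of each member's total satisfaction, and to pick
the film that leaves the least satisfied member as well off as possible. Ties are
resolved in favor of the second least satisfied member, and so on. This policy is
the online leximin mechanism, $\Lon$.

A standard benchmark for such a policy is proportionality ($\Prop$): each of the
$n$ agents should obtain a $1/n$ fraction of what she would obtain as a dictator.
With Borda valuations, in which the $m$ candidates are worth $0,1,\ldots,m-1$ to an
agent according to her ranking, the benchmark for $T$ rounds is $T(m-1)/n$. The
main result of Kahana and Hazon~\cite{KH} for the online setting is that, with
these valuations, $\Lon$ misses the benchmark by less than one point for every
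agent. It follows that the mechanism satisfies proportionality up to one round
($\PropOne$) and the round-robin share ($\RRS$).

Their proof is an induction that tracks both the quotient and the remainder of
$t(m-1)$ modulo $n$. The induction step builds a vector of target valuations from
two auxiliary sets of agents, and realizes it through a veto lemma. It then uses an
arithmetic lemma to verify the hypothesis in two cases, according to whether or not
the remainders produce a carry.

In this paper, we replace this step with a single injection. We label each
candidate with one integer, which records who would be worst off if that candidate
won and what her utility would be. Since no agent is indifferent between two
candidates, the $m$ labels are distinct. None is smaller than the current value of
a certain potential, and thus one exceeds it by at least $m-1$. Leximin raises the
potential at least that far. The target vector, the two lemmas and the carry cases
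are not needed. The entire argument consists of Lemma~\ref{lem:step} and
Theorem~\ref{thm:main}, and it holds for all $n$, $m$ and $T$ and for any
tie-breaking.

As a secondary contribution, we shorten the proof that some restriction on the
valuations is necessary for deterministic online mechanisms.
Table~\ref{tab:summary} lists both results. The statements are known, and what we
contribute are the proofs. They are independent of each other, and neither relies
on a cited result.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Valuations & Statement & Earlier proofs & Here\\
\hline
Borda & $\Lon$ guarantees $\lfloor\Prop_i\rfloor$ to every agent $i$
 & \cite{KH} & Theorem~\ref{thm:main}\\
\hline
Unrestricted, & No deterministic online mechanism satisfies
 & \cite{NT,DS} ($\PropOne$), & Corollary~\ref{cor:imp}\\
$n,m\ge2$ & $\alpha$-$\PropOne$ or $\alpha$-$\RRS$, for any constant $\alpha>0$
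 & \cite{KH} ($\RRS$) & \\
\hline
\end{tabular}
\caption{The results that we reprove.}
\label{tab:summary}
\end{table}

\section{Related Works}

Conitzer, Freeman and Shah~\cite{CFS} introduce the offline model of public
decision-making, together with $\PropOne$ and $\RRS$. Freeman, Zahedi and
Conitzer~\cite{FZC} consider Nash welfare in the online model, and
Lackner~\cite{L} considers online rules for approval ballots. More recently,
Kahana, Segal-Halevi and Hazon~\cite{KSH} study online guarantees whose error may
grow with time, and Hazon, Schmerler and Teh~\cite{HST} study the representation of
groups under ranked ballots.

The work closest to ours is that of Kahana and Hazon~\cite{KH}, whose proof of the
Borda guarantee is the only earlier one that we know. We owe them the invariant.
Writing $t(m-1)=qn+r$ with $0\le r<n$, they show that after round $t$ all agents
have a utility of at least $q$, and at least $r$ agents have more. This is
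equivalent to our potential being at least $t(m-1)$. The difference lies in how the
invariant is maintained. For a single round, the bound $\lfloor(m-1)/n\rfloor$ is
the classical pigeonhole guarantee of voting by veto~\cite{Mu,Mo} and of fallback
bargaining~\cite{BK}; see also Bogomolnaia, Holzman and Moulin~\cite{BHM}. Our
labeling is a form of that pigeonhole argument that accounts for the utilities
already accumulated.

For unrestricted valuations, Kahana and Hazon~\cite{KH} rule out $\alpha$-$\RRS$
and state that $\PropOne$ is impossible as well. Neoh, Peters and Teh~\cite{NPT}
point out an error in the proof of the latter statement, and recover it from an
envy bound of Benad\`e et al.~\cite{BKPP}. Neoh and Teh~\cite{NT} and,
independently, Du and Sun~\cite{DS} rule out every constant approximation of
$\PropOne$. The adversary of Neoh and Teh already uses large values for one agent,
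and runs of geometrically increasing values for the other that stop once the first
agent is served. Ours has the same two ingredients, but it fixes the values in
advance and does not need to track the agents' normalized slacks.

\section{Definitions}

There are $n$ agents, a set $C=\{c_1,\ldots,c_m\}$ of $m\ge2$ candidates, and
$T\ge1$ rounds. In round $t$, agent $i$ has a valuation $v_i^t(c)\ge0$ for each
candidate $c$, and $\bv^t(c)$ is the vector of these $n$ valuations. The valuations
are \emph{Borda valuations} if each $v_i^t$ is a bijection from $C$ to
$\{0,\ldots,m-1\}$. The rankings may change arbitrarily between rounds.

An outcome $\bo=(o^1,\ldots,o^T)$ specifies one candidate per round, and $\bo^t$
denotes its first $t$ entries. Utilities are additive:
$u_i(\bo^t)=\sum_{k\le t}v_i^k(o^k)$. We write $\bu(\bo^t)$ for the vector of
utilities, so that $\bu(\bo^0)=\boldsymbol 0$. An \emph{online} mechanism must fix
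$o^t$ before it sees the valuations of later rounds, whereas an \emph{offline}
mechanism sees all of them at the start.

\section{Fairness}

For an agent $i$, let $a_{i,1}\ge\cdots\ge a_{i,T}$ be the numbers
$\max_c v_i^t(c)$, $1\le t\le T$, in sorted order. Her two shares are
\[
\Prop_i=\frac1n\sum_{j=1}^{T}a_{i,j}
\qquad\text{and}\qquad
\RRS_i=\sum_{j=1}^{\lfloor T/n\rfloor}a_{i,jn}.
\]
With Borda valuations, these equal $T(m-1)/n$ and $\lfloor T/n\rfloor(m-1)$,
respectively.

\begin{definition}
Let $\alpha\in(0,1]$ and $\beta\ge0$. An outcome $\bo$ satisfies
\begin{itemize}
\item a $\beta$-additive approximation of $\Prop$, if
$u_i(\bo)+\beta\ge\Prop_i$ for all $i$;
\item $\alpha$-$\RRS$, if $u_i(\bo)\ge\alpha\cdot\RRS_i$ for all $i$;
\item $\alpha$-$\PropOne$, if for each $i$ there is a round $t$ with
$u_i(\bo)-v_i^t(o^t)+\max_c v_i^t(c)\ge\alpha\cdot\Prop_i$.
\end{itemize}
\end{definition}
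We omit $\alpha$ when it is $1$. A mechanism has one of these properties if all of
its outcomes do.

\section{Mechanisms}

The \emph{leximin ordering} compares two vectors by sorting each from its smallest
entry to its largest, and then comparing them lexicographically. In particular, it
prefers the vector with the larger minimum. If the minima are equal, it prefers the
vector in which the minimum occurs fewer times. These are the only two properties
that we use.

\begin{definition}
In round $t$, $\Lon$ selects a candidate $c$ for which $\bu(\bo^{t-1})+\bv^t(c)$ is
maximal in the leximin ordering. $\Loff$ selects an outcome $\bo$ for which
$\bu(\bo)$ is maximal in this ordering. Both break ties arbitrarily.
\end{definition}

\section{Online Setting}

We first treat unrestricted valuations. The main theorem is in
Section~\ref{sec:borda}, which can be read on its own. Let $W_i=n\cdot\Prop_i$ be
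the utility of agent $i$ as a dictator, and let $h_i=a_{i,1}$ be her largest single
valuation. An adversary can make both her utility and $h_i$ negligible compared
with $W_i$.

\begin{theorem}\label{thm:imp}
Let $n,m,L\ge2$ be integers and let $T\ge L^{L+1}$. For every deterministic online
mechanism, even one that knows $T$, there are valuations and an agent $i$ with
$W_i>0$ such that $u_i(\bo)\le W_i/L$ and $h_i\le W_i/L$.
\end{theorem}

\begin{proof}
We present the rounds in blocks. In the $j$-th round of block $b$, agent $1$ values
$c_1$ at $2^b$, agent $2$ values $c_2$ at $L^j$, and each of them values the other
candidates at $0$. Any further agent values every candidate at $1$. A block is
completed as soon as the mechanism selects $c_1$. We stop when a block has had $L$
rounds without being completed, or when $L^L$ blocks have been completed. This takes
at most $L^{L+1}$ rounds, and in the remaining rounds all valuations are $0$.

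Suppose that block $b$ is not completed. Then agent $1$ has a utility of
$2+\cdots+2^{b-1}<2^b$, while $h_1=2^b$ and $W_1\ge L\cdot2^b$, as required.

Otherwise, $L^L$ blocks are completed. A block of length $\ell$ adds
$L+\cdots+L^{\ell}$ to $W_2$. Agent $2$ gets nothing in its last round, so it adds
at most $L+\cdots+L^{\ell-1}$ to her utility. Hence $u_2(\bo)\le W_2/L$. Each block
adds at least $L$ to $W_2$, and thus $h_2\le L^L\le W_2/L$.
\end{proof}

\begin{corollary}\label{cor:imp}
Let $n,m\ge2$ and $\alpha\in(0,1]$. With unrestricted valuations and sufficiently
large $T$, no deterministic online mechanism satisfies $\alpha$-$\PropOne$, and
none satisfies $\alpha$-$\RRS$.
\end{corollary}

\begin{proof}
Take $L>2n/\alpha$. The agent of Theorem~\ref{thm:imp} has
$u_i(\bo)+h_i\le 2W_i/L<\alpha\cdot\Prop_i$, which violates $\alpha$-$\PropOne$.
Next, bound $a_{i,k}$ by $h_i$ for $k<n$, and by $a_{i,jn}$ for $jn\le k<(j+1)n$.
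Summing over $k$ gives $W_i\le nh_i+n\cdot\RRS_i$. Therefore,
$u_i(\bo)<\alpha(\Prop_i-h_i)\le\alpha\cdot\RRS_i$.
\end{proof}

\subsection{Borda Valuations}\label{sec:borda}

For a vector $\bx$ of $n$ integers, define the potential
\[
\Phi(\bx)=n\cdot\min\bx+\bigl|\{i: x_i>\min\bx\}\bigr|.
\]
The second term lies between $0$ and $n-1$. Thus,
$\min\bx=\lfloor\Phi(\bx)/n\rfloor$, and $\Phi$ compares vectors first by their
minimum and then by how few entries attain it. Leximin begins with the same two
comparisons, and so \emph{a leximin-maximal vector in a set also maximizes $\Phi$
over that set}. It remains to find, in each round, one candidate that increases
$\Phi$ enough.

\begin{lemma}\label{lem:step}
Let $\bu$ be a vector of $n$ integers, and let $\bv$ be the Borda valuations of one
round. Then some candidate $c$ satisfies $\Phi(\bu+\bv(c))\ge\Phi(\bu)+m-1$.
\end{lemma}

\begin{proof}
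Number the agents $0,\ldots,n-1$ so that $u_0\ge\cdots\ge u_{n-1}$. Then
\begin{equation}\label{eq:base}
nu_i+i\ge\Phi(\bu)\qquad\text{for every agent } i.
\end{equation}
Indeed, if $u_i>\min\bu$ then already $nu_i>\Phi(\bu)$, and if $u_i=\min\bu$ then
all the agents above the minimum are among the $i$ agents that precede her.

Given a candidate $c$, let $i$ be the first agent at which $\bu+\bv(c)$ attains its
minimum, and label $c$ with the integer
\[
s(c)=n\bigl(u_i+v_i(c)\bigr)+i.
\]
We have
\[
\Phi(\bu)\le s(c)\le\Phi(\bu+\bv(c)).
\]
The left inequality follows from \eqref{eq:base} and $v_i(c)\ge0$. The right one
holds because the $i$ agents that precede agent $i$ are all above the minimum of
$\bu+\bv(c)$.

The label determines the candidate: its remainder modulo $n$ gives $i$, its
quotient then gives $v_i(c)$, and agent $i$ assigns this valuation to only one
candidate. Hence the labels are $m$ distinct integers, each at least $\Phi(\bu)$,
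and the largest is at least $\Phi(\bu)+m-1$. The candidate with this label is as
required.
\end{proof}

The guarantee of Kahana and Hazon now follows at once.

\begin{theorem}\label{thm:main}
With Borda valuations, the outcome of $\Lon$ satisfies
$u_i(\bo^t)\ge\lfloor t(m-1)/n\rfloor$ for every agent $i$ and every round $t$. In
particular, $\Lon$ guarantees a $1$-additive approximation of $\Prop$.
\end{theorem}

\begin{proof}
The potential of the utility vector starts at $0$. In each round, $\Lon$ selects a
candidate that maximizes the new potential, so by Lemma~\ref{lem:step} the
potential grows by at least $m-1$. Therefore,
$\min\bu(\bo^t)=\lfloor\Phi(\bu(\bo^t))/n\rfloor\ge\lfloor t(m-1)/n\rfloor$. For
$t=T$, the bound is $\lfloor\Prop_i\rfloor>\Prop_i-1$.
\end{proof}

Intuitively, picture each agent's utility as a column of filled cells, and read the
grid row by row from the bottom. The label of a candidate is the position of the
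first cell that would remain empty if it won. Two candidates never bring a column
to the same height, and so they cannot stop at the same cell.

\begin{example}
Let $n=3$, $m=4$ and $\bu=(1,0,0)$, so that $\Phi(\bu)=1$. Let the valuations, with
a row for each agent, be
\[
\begin{pmatrix}0&1&2&3\\3&0&2&1\\2&3&0&1\end{pmatrix}.
\]
The four candidates lead to $(1,3,2)$, $(2,0,3)$, $(3,2,0)$ and $(4,1,1)$, and
their labels are $3$, $1$, $2$ and $4$. Thus $c_4$ certifies that the potential can
reach $\Phi(\bu)+m-1=4$. $\Lon$ selects $c_1$, which raises it to $5$.
\end{example}

The proof uses only that, in each round, an agent's valuations are distinct
non-negative integers. It also allows the candidates to change: with $m_k$
candidates in round $k$, the bound becomes $\lfloor\sum_{k\le t}(m_k-1)/n\rfloor$.

Finally, we derive the accompanying statements of~\cite{KH}. These deductions, and
the tight instance, follow theirs.

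\begin{corollary}\label{cor:rest}
With Borda valuations, $\Lon$ and $\Loff$ satisfy $\RRS$, $\PropOne$ and an
$\frac{n-1}{n}$-additive approximation of $\Prop$. Moreover, for no $\beta<1$ does
any mechanism guarantee a $\beta$-additive approximation of $\Prop$ for all $n$,
$m$ and $T$.
\end{corollary}

\begin{proof}
The minimum utility under $\Loff$ is at least that under $\Lon$, so both mechanisms
give $u_i(\bo)\ge\lfloor T(m-1)/n\rfloor$. This bound is at least
$\lfloor T/n\rfloor(m-1)=\RRS_i$, and at least $\Prop_i-\frac{n-1}{n}$. If agent $i$
gets her top candidate in every round, then $u_i(\bo)\ge\Prop_i$. Otherwise,
switching one round to her top candidate adds at least $1$ to her utility, which
yields $\PropOne$.

For the last claim, let $T=1$ and $m=n\ge2$, and let the agents rank different
candidates last. Whichever candidate wins, some agent gets $0$, although her share
is $\frac{n-1}{n}$. This exceeds $\beta$ when $n$ is large.
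\end{proof}

\section{Conclusions and Future Work}

We showed that the guarantee of online leximin with Borda valuations comes from the
fact that $m$ distinct integers span a range of at least $m-1$. The proof also
identifies how little of leximin is needed: any mechanism that maximizes the minimum
utility in each round, and subject to this minimizes the number of agents who have
it, obtains the same guarantee. Our labels are distinct only because the agents'
valuations are. It would be interesting to know what replaces
Lemma~\ref{lem:step} for scoring rules that give several candidates the same score.

\begin{thebibliography}{99}

\bibitem{BKPP} G.~Benad\`e, A.~M. Kazachkov, A.~D. Procaccia and C.-A. Psomas.
How to make envy vanish over time. In \emph{EC}, 2018.

\bibitem{BHM} A.~Bogomolnaia, R.~Holzman and H.~Moulin.
On guarantees, vetoes, and random dictators. \emph{Theoretical Economics}, 18, 2023.

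\bibitem{BK} S.~J. Brams and D.~M. Kilgour.
Fallback bargaining. \emph{Group Decision and Negotiation}, 10, 2001.

\bibitem{CFS} V.~Conitzer, R.~Freeman and N.~Shah.
Fair public decision making. In \emph{EC}, 2017.

\bibitem{DS} Y.~Du and A.~Sun.
Online fair division: Pushing the frontier of approximate proportionality.
arXiv:2609.13650, 2026.

\bibitem{FZC} R.~Freeman, S.~M. Zahedi and V.~Conitzer.
Fair and efficient social choice in dynamic settings. In \emph{IJCAI}, 2017.

\bibitem{HST} N.~Hazon, L.~Schmerler and N.~Teh.
Proportional representation in temporal voting with ranked preferences.
arXiv:2609.30555, 2026.

\bibitem{KH} I.~Kahana and N.~Hazon.
The leximin approach for a sequence of collective decisions. In \emph{ECAI}, 2023.
Full version on arXiv, May 2023.

\bibitem{KSH} I.~Kahana, E.~Segal-Halevi and N.~Hazon.
Perpetual fully-online approximate fairness. arXiv:2605.19844, 2026.

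\bibitem{L} M.~Lackner.
Perpetual voting: Fairness in long-term decision making. In \emph{AAAI}, 2020.

\bibitem{Mo} H.~Moulin.
The proportional veto principle. \emph{Review of Economic Studies}, 48, 1981.

\bibitem{Mu} D.~C. Mueller.
Voting by veto. \emph{Journal of Public Economics}, 10, 1978.

\bibitem{NPT} T.~Y. Neoh, J.~Peters and N.~Teh.
Online fair division with additional information. In \emph{ICML}, 2026.
arXiv:2505.24503.

\bibitem{NT} T.~Y. Neoh and N.~Teh.
Closing gaps in online fair division. arXiv:2609.05310, 2026.

\end{thebibliography}

\end{document}
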